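# Order-preserving estimates of a monotone hazard and its derivative: a sharp trade-off at the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-random tuning parameters, the estimates of a monotone hazard proposed by Groeneboom and Jongbloed are order preserving: an extra failure never lowers the estimate at any point. We show that every estimate with this property, linear or not, must trade its accuracy at the left endpoint against the accuracy of its derivative. Consider increasing hazards with two bounded derivatives on a compact interval, with hazard and slope bounded away from zero. An order-preserving estimate can have maximal root mean squared errors $O(n^{-p})$ for the hazard and $O(n^{-q})$ for the derivative if and only if $p\le 1/3$, $q\le 1/5$ and $p+4q\le 1$. For $k\ge3$ derivatives we find the exact trade-off in the range $q\le p$. For every $k\ge 2$, the rate $n^{-1/3}$ for the hazard limits the derivative to the rate $n^{-1/6}$. The boundary-constrained smoother of Groeneboom and Jongbloed attains this pair, after a truncation that is asymptotically inactive.

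## 1. Introduction

An ageing component is commonly modelled by a hazard rate that increases on an interval. Isotonic estimates use this assumption without requiring a bandwidth, but they are step functions and are inconsistent at the endpoints. For decreasing densities, Woodroofe and Sun [18] removed the inconsistency by a penalty. The rate $n^{-1/3}$ at the endpoint was obtained in [16] and, by another method, in [10].

Groeneboom and Jongbloed [7] carried the penalty over to hazards and found that its best order is $n^{-2/3}$. They then smoothed the resulting estimate, because the bootstrap test in [6] needs an estimate whose derivative also behaves well up to the boundary. They showed that a roughness penalty with prescribed boundary values gives a consistent derivative, but gave no rate for it. This paper asks how good such a derivative can be.

For functions with $k$ bounded derivatives, the classical optimal rates are $n^{-k/(2k+1)}$ for the value and $n^{-(k-1)/(2k+1)}$ for the derivative [15]. A recent minimax bound for the value of a monotone hazard is in [1]. Kernel-smoothed isotonic estimates are studied in [4] and [12]; the usual boundary kernels for these take negative values. Closest to our question is an observation of Kulikov and Lopuhaä [10, Section 5]: a difference quotient of the Grenander estimator estimates the derivative of a twice continuously differentiable density at zero with rate $n^{-1/6}$. This is an upper bound for one estimate, and it is slower than the classical $n^{-1/5}$.

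The estimates $\hat h_n,\tilde h_n,\check h_n,\bar h_n$ of [7] share a structural property. If a survivor is turned into a failure, the estimated hazard does not go down anywhere. We call such estimates *order preserving*. The idea that positivity limits accuracy is old. It appears for nonnegative kernels [14], positive linear operators [9] and monotone difference schemes [5, 8]. Those results bound a single error. Here we show that order preservation ties two errors together, so that two rates which are separately attainable cannot be attained by the same estimate.

Section 2 contains the definitions and a coupling. In Section 3 we prove the lower bound. For hazards with $k\ge2$ bounded derivatives and $n^{-1/3}\le\varepsilon\le n^{-1/(2k+1)}$, a maximal error of order $\varepsilon$ at zero forces a maximal error of the derivative of order at least
$$
d_n(\varepsilon)=\varepsilon^{1/2}\,(n\varepsilon^3)^{-(2k-3)/(4k-4)} .\tag{1.1}
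$$
For $k=2$ this equals $(n\varepsilon)^{-1/4}$. At $\varepsilon=n^{-1/3}$ it equals $n^{-1/6}$ for every $k$, and this last bound already holds over a three-parameter family.

In Section 4 we show that the smoother of [7] attains the pair $(n^{-1/3},n^{-1/6})$. With a different input and different boundary values, the same smoother attains (1.1) whenever $\varepsilon\ge n^{-1/3}$ and $\varepsilon\le d_n(\varepsilon)$. We also show that the consistency result of [7] cannot be pushed one derivative further. For $k\ge3$, an order-preserving estimate with error $O(\varepsilon_n)$ can have a uniformly mean square consistent second derivative if and only if $n\varepsilon_n^3\to\infty$.

## 2. Order-preserving estimates of the hazard

By a change of time scale, we take the interval of monotonicity to be $[0,1]$. Let $X_1,\dots,X_n$ be a sample with hazard $h$ and cumulative hazard $H$. We use the failure times in this interval and the number of survivors. So we put $Z_i=X_i$ if $X_i<1$ and $Z_i=\infty$ otherwise, and write $Z=(Z_1,\dots,Z_n)$.

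An *estimate* is a jointly measurable real function $T(x)=T(x;Z)$, $x\in[0,1]$. It is *order preserving* if, for every $x$, replacing a coordinate $\infty$ of $Z$ by a point of $(0,1)$ never decreases $T(x;Z)$. This is monotonicity in the data. The lower bounds do not assume monotonicity in $x$.

Fix an integer $k\ge2$ and a number $L>\max(4,k!)$. Write $\|g\|_{C^k}=\max_{0\le j\le k}\sup_{[0,1]}|g^{(j)}|$ and
$$
\mathcal H_k=\{h\in C^k[0,1]:\ h\ge 1/L,\ \ h'\ge 1/L,\ \ \|h\|_{C^k}\le L\}.
$$
For random variables, $\|\cdot\|_2$ and $\|\cdot\|_6$ are the usual moment norms. If $T$ has $m$ continuous derivatives in $x$, we put
$$
R_m(T)=\sup_{h\in\mathcal H_k}\ \sup_{x\in[0,1]}\big\|T^{(m)}(x)-h^{(m)}(x)\big\|_2 .
$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k$ and $L$.

We recall the estimates of [7]. The empirical cumulative hazard $\mathbb H_n=-\log(1-\mathbb F_n)$ jumps by $\ell(n-i+1)$ at the $i$th smallest failure time, where $\ell(j)=\log\{j/(j-1)\}$. To keep it finite when there are no survivors, we set $\ell(1)=1$. For penalties $\alpha_n,\beta_n\ge0$, let
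$$
\Gamma(t)=\mathbb H_n(t-)+\alpha_n1_{\{t>0\}}-\beta_n1_{\{t=1\}} .
$$
The isotonic estimate $\hat h_n$ is the left derivative of the greatest convex minorant of $\Gamma$ on $[0,1]$, and its right derivative at $0$. By the max–min formula [13],
$$
\hat h_n(x)=\sup_{0\le s<x}\ \inf_{x\le t\le1}\frac{\Gamma(t)-\Gamma(s)}{t-s}\quad(0<x\le1),\qquad
\hat h_n(0)=\inf_{0<t\le1}\frac{\Gamma(t)}t .\tag{2.1}
$$

For $b>0$ and bounded measurable $u$, the equation $v-b^2v''=u$ with $v(0)=\kappa_0$, $v(1)=\kappa_1$ has a unique solution with absolutely continuous derivative. It is
$$
S_b(u;\kappa_0,\kappa_1)(x)=\int_0^1G(x,y)u(y)\,dy+\kappa_0\phi(x)+\kappa_1\phi(1-x),\tag{2.2}
$$
where
$$
G(x,y)=\frac{\sinh\big((x\wedge y)/b\big)\,\sinh\big((1-(x\vee y))/b\big)}{b\sinh(1/b)},\qquad
\phi(x)=\frac{\sinh((1-x)/b)}{\sinh(1/b)} .
$$
We abbreviate $S_bu=S_b(u;u(0),u(1))$. The boundary-constrained estimate of [7], with roughness penalty $\lambda$, is $\bar h_n=S_{\sqrt\lambda}\,\hat h_n$. The estimate $\check h_n$ solves the same equation with zero derivative at both ends. The estimate $\tilde h_n$ is obtained by smoothing $\hat h_n$ with a nonnegative kernel.

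**Lemma 2.1.** *For non-random tuning parameters, $\hat h_n$, $\tilde h_n$, $\check h_n$ and $\bar h_n$ are order preserving. So is $\int\omega(x,y)\,d\mathbb H_n(y)$ for every non-random $\omega\ge0$.*

*Proof.* A new failure adds an atom to $d\mathbb H_n$, leaves the earlier atoms unchanged, and raises the rank of each later failure by one. Since $\ell$ is decreasing, the measure $d\mathbb H_n$ increases. This proves the last claim and, by (2.1), the claim for $\hat h_n$.

The other three estimates are positive linear transforms of $\hat h_n$. For $\check h_n$, the kernel is $G$ with both factors $\sinh$ in the numerator replaced by $\cosh$. ∎

**Remark 2.1.** The property survives truncation, maxima, minima, averaging and further smoothing with nonnegative weights. It is in general lost under signed boundary kernels or data-driven tuning, and our lower bounds make no claim about those.

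Let $\mathcal F$ be the set of measurable functions $f:[0,1]\to[1/4,3/4]$. For $f\in\mathcal F$, let $P_f$ be the law of $Z$ when each $Z_i$ has density $f$ on $(0,1)$ and the remaining mass at $\infty$. The corresponding hazard is $h_f(x)=f(x)/(1-\int_0^xf)$, so $h_f(0)=f(0)$.

For $f\equiv1/2$ we get $h_f(x)=1/(2-x)$, which satisfies the inequalities defining $\mathcal H_k$ strictly. By continuity of $f\mapsto h_f$ in $C^k$, we can fix $r\in(0,1/8]$ such that
$$
\|f-\tfrac12\|_{C^k}\le2r\quad\Longrightarrow\quad f\in\mathcal F\ \text{ and }\ h_f\in\mathcal H_k .\tag{2.3}
$$

**Lemma 2.2.**

(i) *There are samples $Z^f\sim P_f$, $f\in\mathcal F$, on one probability space, such that $f\le g$ implies $T(x;Z^f)\le T(x;Z^g)$ for all $x$ and all order-preserving $T$.*

(ii) *For $f,g\in\mathcal F$, the total variation distance between $P_f$ and $P_g$ is at most $2\{n\int_0^1(f-g)^2\}^{1/2}$.*

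*Proof.* Let $(U_i,V_i)$ be independent and uniform on the open unit square. Put $Z_i^f=U_i$ if $V_i\le f(U_i)$, and $Z_i^f=\infty$ otherwise. This gives (i).

For one observation, the $\chi^2$-divergence is at most $4\int(f-g)^2+4\{\int(f-g)\}^2\le8\int(f-g)^2$. It bounds the Kullback–Leibler divergence, so (ii) follows from Pinsker's inequality. ∎

Before turning to the joint problem, we record a limit for each error separately. Both follow from Le Cam's two-point method [17, Chapter 2].

**Lemma 2.3.** *Every order-preserving estimate has $R_0(T)\ge cn^{-1/3}$. Every continuously differentiable estimate has $R_1(T)\ge cn^{-(k-1)/(2k+1)}$.*

*Proof.* Take $f_0=1/2$ and $f_1(y)=1/2+r(n^{-1/3}-y)$. Let $t$ be the midpoint of $f_0(0)$ and $f_1(0)$. Since $\int(f_1-f_0)_+^2\le r^2/n$, Lemma 2.2 gives
$$
P_{f_1}\{T(0)>t\}\le P_{f_0\wedge f_1}\{T(0)>t\}+\tfrac14\le P_{f_0}\{T(0)>t\}+\tfrac14 .
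$$
So under $f_0$ or $f_1$, the error at zero is at least $rn^{-1/3}/2$ with probability at least $3/8$.

For the second claim, put $\rho=n^{-1/(2k+1)}$ and compare $f_0$ with $f_0+\rho^k\varphi(\cdot/\rho)$. Here $\varphi$ is a sufficiently small smooth function with compact support and $\varphi(0)=0<\varphi'(0)$. Both hazards lie in $\mathcal H_k$, and the total variation distance is at most $1/2$. Since $h_f'(0)=f'(0)+f(0)^2$, the derivatives of the hazards at zero differ by $\rho^{k-1}\varphi'(0)$. ∎

## 3. A lower bound for smooth estimates of the hazard

Put
$$
b_n(\varepsilon)=\varepsilon^{1/2}(n\varepsilon^3)^{-1/(4k-4)},\qquad\text{so that}\qquad d_n(\varepsilon)=\frac{(n\varepsilon)^{-1/2}}{b_n(\varepsilon)} .
$$
Informally, an order-preserving estimate with error $\varepsilon$ at zero must rely on the failures in an interval of length about $\varepsilon$. These carry noise of size $(n\varepsilon)^{-1/2}$. To follow the curvature of the hazard, the estimate must stop relying on them within a distance of order $b_n(\varepsilon)$, and the noise then appears in its slope. The theorem below makes this precise without assuming linearity, smoothness or moments of $T$.

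**Theorem 3.1.** *There is a $c>0$ with the following property. For $n^{-1/3}\le\varepsilon\le cn^{-1/(2k+1)}$ there is a point $x\in(0,1)$ with $x\le b_n(\varepsilon)/c$ such that every order-preserving estimate satisfying*
$$
\sup_{h\in\mathcal H_k}P\{|T(0)-h(0)|>\varepsilon\}\le\tfrac1{16}\tag{3.1}
$$
*also satisfies*
$$
\sup_{h\in\mathcal H_k}P\Big\{\big|T(x)-T(0)-\{h(x)-h(0)\}\big|\ge c\,(n\varepsilon)^{-1/2}\Big\}>\tfrac14 .\tag{3.2}
$$
*If $b_n(\varepsilon)$ is replaced by $\varepsilon^{1/2}$, the statement holds with both suprema restricted to those $h\in\mathcal H_k$ whose density on $[0,1]$ is a polynomial of degree at most two.*

*Proof.* We find a linear perturbation of the density to which $T(0)$ hardly reacts. We then place underneath it, except on a short interval, a perturbation that raises $h(0)$ and nearly fixes $h(x)$. The latter is a localized form of Korovkin's test function $(y-x)^2$ [9].

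*Step 1: the perturbation.* Put
$$
w=128\,\varepsilon/r,\qquad B=(nw^3)^{-1/(2k-2)},\qquad x=\sqrt{wB}=b_n(w).
$$
We have $nw^3\ge1$. For small $c$ we also have $nw^{2k+1}\le1$ and $\sqrt w\le1/48$. Hence $w\le x\le B\le1$ and $x\le1/48$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and let
$$
\psi(y)=(1-y/x)^2\chi(y/B).
$$
Then $\psi\ge0$, $\psi(0)=1$, $\psi(x)=0$, and $\psi\le1$ on $[0,x]$. For $x\le y\le2B$ we have $\psi(y)\le y^2/x^2\le2y/w$. Therefore
$$
\psi(y)\le2y/w\qquad\text{for all }y\ge w .\tag{3.3}
$$
With $t=y/B$ we can write $\psi(y)=(B/w)(x/B-t)^2\chi(t)$. Since $x/B\le1$, there is an $A=A(k)\ge1$ such that $\|\psi\|_{C^k}\le AB^{1-k}/w$. Define
$$
N=\big\lceil A\sqrt{nw^3}\,\big\rceil,\qquad \eta=\frac{rw}{2N}.
$$
Then
$$
\|\eta\psi\|_{C^k}\le r,\qquad \frac{r}{4A\sqrt{nw}}\le\eta\le\frac1{16\sqrt{nw}} .\tag{3.4}
$$

*Step 2: a link of a chain on which $T(0)$ hardly moves.* Let $f_j(y)=\frac12+jry/N$ for $j=0,\dots,N$. By (2.3), the hazards of these functions lie in $\mathcal H_k$. They all equal $1/2$ at zero, and
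$$
f_{j+1}(y)-f_j(y)=2\eta y/w .
$$
Use the coupling of Lemma 2.2, and let $Y_j$ be $T(0;Z^{f_j})$ truncated to $[\frac12-\varepsilon,\frac12+\varepsilon]$. The increments $Y_{j+1}-Y_j$ are nonnegative and their sum is at most $2\varepsilon$. So we can fix a non-random $j<N$ with
$$
E(Y_{j+1}-Y_j)\le2\varepsilon/N=\eta/32 .
$$
By Markov's inequality, $Y_{j+1}-Y_j<\eta/4$ with probability at least $7/8$. By (3.1) at $f_0$ and $f_N$, and by monotonicity along the chain, none of the truncations is active with probability at least $7/8$. Hence, with probability at least $3/4$,
$$
T(0;Z^{f_{j+1}})<T(0;Z^{f_j})+\eta/4 .\tag{3.5}
$$

*Step 3: the comparison.* Put
$$
\tilde f=f_j+\eta\psi,\qquad g=\tilde f\wedge f_{j+1}.
$$
By (2.3) and (3.4), $h_{\tilde f}\in\mathcal H_k$. The function $g$ belongs to $\mathcal F$, and we do not need its hazard to lie in $\mathcal H_k$.

Write $\Delta(Z)=T(x;Z)-T(0;Z)$. Since $f_j\le g\le f_{j+1}$, we have $T(x;Z^g)\ge T(x;Z^{f_j})$ and $T(0;Z^g)\le T(0;Z^{f_{j+1}})$. So (3.5) gives
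$$
P\{\Delta(Z^g)>\Delta(Z^{f_j})-\eta/4\}\ge\tfrac34 .\tag{3.6}
$$
By (3.3), $0\le\tilde f-g\le\eta1_{[0,w]}$. Lemma 2.2 and (3.4) show that $P_{\tilde f}$ and $P_g$ are within $2\eta\sqrt{nw}\le1/8$ in total variation.

Next let $D(f)=h_f(x)-h_f(0)$. Passing from $f_j$ to $\tilde f$ raises the hazard at zero by $\eta$. At $x$, the density is unchanged and is at most $3/4$. The survival probability at $x$ drops by at most $\eta x$ and stays at least $1/4$. So the hazard at $x$ rises by at most $12\eta x\le\eta/4$, and
$$
D(\tilde f)\le D(f_j)-3\eta/4 .\tag{3.7}
$$

Suppose that $P_{f_j}\{|\Delta-D(f_j)|\ge\eta/4\}\le1/4$. Then (3.6) gives $P_g\{\Delta>D(f_j)-\eta/2\}\ge1/2$. By (3.7) and the total variation bound,
$$
P_{\tilde f}\{\Delta-D(\tilde f)>\eta/4\}\ge\tfrac38 .
$$
So under $f_j$ or under $\tilde f$, the error of $\Delta$ is at least $\eta/4$ with probability greater than $1/4$. Since $w/\varepsilon$ is a constant, (3.4) yields (3.2), and $x\le b_n(\varepsilon)/c$ for small $c$.

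For the last statement, repeat the proof with $B=1$ and $x=\sqrt w$. Both (3.3) and (3.4) remain valid, and $\psi$ is now a quadratic polynomial on $[0,1]$. ∎

**Corollary 3.1.** *For each $K\ge1$ there is a $c_K>0$, depending only on $k$, $L$ and $K$, such that the following holds for $n^{-1/3}\le\varepsilon\le n^{-1/(2k+1)}$. If $T$ is order preserving and continuously differentiable, and $\sup_{h\in\mathcal H_k}\|T(0)-h(0)\|_2\le K\varepsilon$, then*
$$
R_1(T)\ge c_K\,d_n(\varepsilon).
$$

*Proof.* By Chebyshev's inequality, (3.1) holds with $4K\varepsilon$ in place of $\varepsilon$. If $4K\varepsilon\le cn^{-1/(2k+1)}$, then Minkowski's inequality and (3.2) give
$$
xR_1(T)\ge\sup_{h\in\mathcal H_k}\Big\|\int_0^x(T'-h')\Big\|_2\ge\tfrac c2\,(4Kn\varepsilon)^{-1/2}.
$$
So $R_1(T)\ge\frac12c^2d_n(4K\varepsilon)$, which is a constant multiple of $d_n(\varepsilon)$. In the remaining case, $d_n(\varepsilon)$ is of order $n^{-(k-1)/(2k+1)}$ and Lemma 2.3 applies. ∎

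**Remark 3.1.** Suppose that a continuously differentiable order-preserving $T$ satisfies (3.1) with $\varepsilon=Kn^{-1/3}$, only over the quadratic densities of Theorem 3.1. For large $n$, the theorem and the Cauchy–Schwarz inequality give one such density under which
$$
\sup_{[0,1]}|T'-h'|\ge c_Kn^{-1/6}\qquad\text{and}\qquad\int_0^1(T'-h')^2\ge c_Kn^{-1/2}
$$
with probability greater than $1/4$. So the loss persists in a parametric model, and it also shows in the integrated error.

## 4. Optimal smooth estimates of the hazard, based on penalization

The formulas below (2.2) show that, for $0<b\le1$,
$$
G(x,y)+b\,|\partial_xG(x,y)|\le Cb^{-1}e^{-|x-y|/b},\qquad \phi(x)+b\,|\phi'(x)|\le Ce^{-x/b}.\tag{4.1}
$$

**Lemma 4.1.** *Let $0<b\le1$. The following statements hold at every point of $[0,1]$.*

(i) *Suppose that $u,\kappa_0,\kappa_1$ are random and that $\sup_y\|u(y)\|_2$, $\|\kappa_0\|_2$ and $\|\kappa_1\|_2$ are at most $\sigma$. Then $V=S_b(u;\kappa_0,\kappa_1)$ satisfies $\|V(x)\|_2+b\|V'(x)\|_2\le C\sigma$.*

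(ii) *If $g\in C^1$, then $|S_bg-g|+b\,|(S_bg)'|\le Cb\,\|g\|_{C^1}$.*

(iii) *If $g\in C^2$, then $|S_bg-g|+b\,|(S_bg)'-g'|\le Cb^2\|g\|_{C^2}$, and*
$$
S_b\big(g;\ g(0)+b^2g''(0),\ g(1)+b^2g''(1)\big)=g+b^2S_b(g'').\tag{4.2}
$$

*Proof.* Part (i) follows from (4.1) and Minkowski's inequality. For (ii), fix $x$. Since $S_b$ reproduces constants, we may replace $g$ by $g-g(x)$. Then use (4.1) and $|g(y)-g(x)|\le\|g\|_{C^1}|y-x|$.

For (iii), uniqueness gives $g=S_b(g-b^2g'';g(0),g(1))$. Hence $S_bg-g=b^2S_b(g'';0,0)$. The bound now follows from (4.1), and (4.2) follows by linearity. ∎

To have finite moments, we truncate $\hat h_n$ to $[0,2L]$ and call the result $\hat h_n^\circ$. By Lemma A.2 at the two endpoints and monotonicity, $\hat h_n^\circ=\hat h_n$ on all of $[0,1]$ with probability tending to one, uniformly over $\mathcal H_k$, for the penalties of the next theorem.

**Theorem 4.1.** *Let $\alpha_n=\alpha n^{-2/3}$ and $\beta_n=\beta n^{-2/3}$ with $\alpha,\beta>0$, and let $\bar h_n^\circ=S_{\sqrt\lambda}\,\hat h_n^\circ$. For all large $n$ and all $0<\lambda\le1$,*
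$$
R_0(\bar h_n^\circ)\le C\big(n^{-1/3}+\lambda\big),\qquad R_1(\bar h_n^\circ)\le C\big(n^{-1/3}\lambda^{-1/2}+\lambda^{1/2}\big),
$$
*where $C$ may also depend on $\alpha$ and $\beta$.*

*Proof.* With $b=\sqrt\lambda$, write $\bar h_n^\circ-h=S_b(\hat h_n^\circ-h)+(S_bh-h)$. Apply Lemma A.2 and Lemma 4.1(i) to the first term, and Lemma 4.1(iii) to the second. ∎

The choice $\lambda=n^{-1/3}$ gives the rates $n^{-1/3}$ and $n^{-1/6}$. By Corollary 3.1, no continuously differentiable order-preserving estimate that keeps the boundary value $\hat h_n^\circ(0)$ has a derivative with a better rate.

We now construct estimates that give up accuracy in the value to gain accuracy in the derivative. Put
$$
p_k=\frac{2k-3}{8k-11}.
$$
Then $d_n(\varepsilon)\ge\varepsilon$ exactly when $\varepsilon\le n^{-p_k}$, and $1/(2k+1)\le1/5\le p_k<1/3$.

For $k\ge3$, let $Q$ be a polynomial on $[0,1]$, extended by zero, with $\int_0^1t^jQ(t)\,dt=2\cdot1_{\{j=2\}}$ for $0\le j<k$. For $k=2$, let $Q=0$. Given $n^{-1/3}\le\varepsilon\le n^{-p_k}$, set
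$$
w=\frac\varepsilon3,\qquad B=\frac13(n\varepsilon^3)^{-1/(2k-2)},\qquad b^2=\frac{wB}{1+\sup|Q|},
$$
so that $w\le B\le1/3$. Define
$$
\pi(t)=\Big(1-\frac wB\Big)\frac{1_{[0,w]}(t)}w+\frac w{B^2}1_{[0,B]}(t),\qquad \nu(t)=\pi(t)+\frac{b^2}{B^3}\,Q(t/B).
$$
The function $\pi$ is a probability density with mean at most $w$. The term with $Q$ will correct the boundary values for curvature. It takes both signs, but the tail of $\pi$ absorbs it, so that $\nu\ge0$.

Fix a smooth $\zeta:[0,1]\to[0,1]$ that equals $1$ on $[0,1/3]$ and $0$ on $[2/3,1]$. Let
$$
u_n(x)=\int\big\{\zeta(x)\pi(y-x)+(1-\zeta(x))\pi(x-y)\big\}\,d\mathbb H_n(y),\tag{4.3}
$$
$$
\kappa_0=\int\nu(y)\,d\mathbb H_n(y),\qquad \kappa_1=\int\nu(1-y)\,d\mathbb H_n(y),\qquad T_n=S_b(u_n;\kappa_0,\kappa_1).\tag{4.4}
$$
To obtain an estimate that is both monotone and smooth, put
$$
T_n^*(x)=\max_{y\le x}T_n(y),\qquad (\mathcal Au)(x)=\int_0^1u\big((1-1/n)x+t/n\big)\,dt .
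$$
By Lemma 2.1 and (2.2), the estimate $\mathcal AT_n^*$ is order preserving. It is also nonnegative, nondecreasing in $x$ and continuously differentiable. The remaining two theorems are proved in the appendix.

**Theorem 4.2.** *For all large $n$ and all $\varepsilon$ with $n^{-1/3}\le\varepsilon\le n^{-p_k}$,*
$$
R_0(\mathcal AT_n^*)\le C\varepsilon,\qquad R_1(\mathcal AT_n^*)\le C\,d_n(\varepsilon).
$$

So Corollary 3.1 is sharp up to constants throughout this range. Call a pair $(p,q)$ of positive numbers *attainable* if there are continuously differentiable order-preserving estimates with $R_0=O(n^{-p})$ and $R_1=O(n^{-q})$.

**Corollary 4.1.**

(i) *For $k=2$, the pair $(p,q)$ is attainable if and only if*
$$
p\le1/3,\qquad q\le1/5,\qquad p+4q\le1 .
$$

(ii) *For $k\ge3$, a pair with $q\le p$ is attainable if and only if*
$$
p\le1/3,\qquad (4k-7)p+(4k-4)q\le2k-3 .
$$

*In both cases the estimates can be taken nondecreasing in $x$.*

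*Proof.* Lemma 2.3 excludes $p>1/3$, and for $k=2$ it excludes $q>1/5=p_2$. We have $d_n(n^{-p})=n^{-q(p)}$ with
$$
q(p)=\frac{2k-3-(4k-7)p}{4k-4}.
$$
For $p_k\le p\le1/3$, Corollary 3.1 and Theorem 4.2 show that $(p,q)$ is attainable exactly when $q\le q(p)$. In particular, $(p_k,p_k)$ is attainable. The remaining pairs in (i) and (ii) have $p<p_k$ and $q\le p_k$, so they are attainable and satisfy the stated inequalities. ∎

For $k\ge3$ and $q>p$, Corollary 3.1 still gives a necessary condition, but we have not determined the attainable set.

**Remark 4.1.** The trade-off is caused by order preservation. Let $J$ be a smooth signed kernel supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,k-1$. Replace $\pi$ in (4.3) by $\rho^{-1}J(\cdot/\rho)$, where $\rho=n^{-1/(2k+1)}$. Taylor's formula and Lemma A.1 then give $R_0(u_n)=O(\rho^k)$ and $R_1(u_n)=O(\rho^{k-1})$. These are both classical rates at once.

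**Theorem 4.3.** *Let $k\ge3$ and $\varepsilon_n>0$. There exist twice continuously differentiable order-preserving estimates with $R_0=O(\varepsilon_n)$ and $R_2\to0$ if and only if $n\varepsilon_n^3\to\infty$.*

## Appendix

Let $\xi$ be the signed measure $d\mathbb H_n-dH$ on $[0,1]$. For an interval $I\subset[0,1]$, let $\xi^*(I)$ be the supremum of $|\xi(I')|$ over all subintervals $I'$ of $I$. If $\omega$ vanishes outside $I$ and has total variation $\mathrm{TV}(\omega)$ on $\mathbb R$, integration by parts gives
$$
\Big|\int\omega\,d\xi\Big|\le\mathrm{TV}(\omega)\,\xi^*(I).\tag{A.1}
$$

**Lemma A.1.** *If $h\in\mathcal H_k$, $\delta\ge1/n$ and $I$ has length at most $\delta$, then $\|\xi^*(I)\|_6\le C\sqrt{\delta/n}$.*

*Proof.* We may assume $\delta\le1$. Let $Y(t)=\#\{i:Z_i\ge t\}$ and $\ell(0)=0$. The process counting the failures has intensity $Yh$. Therefore
$$
\mathbb H_n(t)-H(t)=M(t)+\int_0^t\{Y\ell(Y)-1\}h,
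$$
where $M$ is a martingale with jumps $\ell(Y)$ and $d\langle M\rangle=Y\ell(Y)^2h\,dt$.

For $j\ge2$ we have $1/j\le\ell(j)\le1/(j-1)$. It follows that $\ell(j)$, $j\ell(j)^2$ and $|j\ell(j)-1|$ are at most $6/(j+1)$ for all $j\ge0$. For $j=Y(t)$ and $t\le1$ they are thus at most $\Theta=6/\{Y(1)+1\}$. The variable $Y(1)$ is binomial with success probability at least $e^{-L}$, so Hoeffding's inequality gives $\|\Theta\|_6\le C/n$.

We use Burkholder's inequality ([2]; for continuous time see [11]). It states that a square integrable martingale $\tilde M$ starting at zero satisfies
$$
E\sup|\tilde M|^6\le C\big(E\langle\tilde M\rangle_\infty^3+E\sup_t|\tilde M(t)-\tilde M(t-)|^6\big).
$$
Apply this to the increments of $M$ on $I$ and add the drift. This gives
$$
E\,\xi^*(I)^6\le C\big\{(\delta/n)^3+n^{-6}+(\delta/n)^6\big\}\le C(\delta/n)^3 .\qquad∎
$$

Moment bounds of the next type, away from the endpoints, are given in [3]. The penalties make the bound valid on the closed interval.

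**Lemma A.2.** *For the penalties of Theorem 4.1 and all large $n$, $R_0(\hat h_n^\circ)\le Cn^{-1/3}$, where $C$ may also depend on $\alpha$ and $\beta$.*

*Proof.* Put $u=n^{-1/3}$. Fix $x\in[0,1]$ and $z$ with $2(L+\alpha+\beta)u\le z\le2L$, and let $t=(x+u)\wedge1$. If $\hat h_n(x)>h(x)+z$, then by (2.1) there is an $s\in[0,x]$ with $s<t$ and
$$
\xi([s,t))>(z-Lu)(t-s)-\alpha u^21_{\{s=0\}}+\beta u^21_{\{t=1\}} .
$$
If $s=0$ or $t<1$, then $t-s\ge u$. So in all cases
$$
\xi([s,t))>\beta u^2+z(t-s)/2 .
$$
Put $\delta=u^2/z$, which is at least $1/n$ for large $n$. Distinguish the cases $t-s\le\delta$ and $2^{j-1}\delta<t-s\le2^j\delta$, $j\ge1$. Lemma A.1 and Markov's inequality give
$$
P\{\hat h_n(x)>h(x)+z\}\le C\sum_{j\ge0}\frac{(2^j\delta/n)^3}{(2^ju^2)^6}\le C(u/z)^3 .
$$

For the lower deviation, fix $s=(x-u)\vee0$. If $\hat h_n(x)<h(x)-z$, the same reasoning gives a $t\in[x,1]$ with $t>s$ and $-\xi([s,t))>\alpha u^2+z(t-s)/2$. This leads to the same probability bound.

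Truncation does not increase the error and bounds it by $2L$. Integrating the tail bound against $2z\,dz$ gives $E\{\hat h_n^\circ(x)-h(x)\}^2\le Cu^2$. ∎

**Proof of Theorem 4.2.** Write $d=d_n(\varepsilon)$, and let $\asymp$ denote equality up to constant factors. The definitions and $n\varepsilon^3\ge1$ give
$$
bB^{k-2}\asymp\frac{(nw)^{-1/2}}b\asymp d,\qquad \varepsilon\le d\le\varepsilon^{1/2},\qquad c\,(n\varepsilon)^{-1/2}\le b^2\le w .\tag{A.2}
$$
Let $g,\bar\kappa_0,\bar\kappa_1,v$ be obtained from $u_n,\kappa_0,\kappa_1,T_n$ by replacing $\mathbb H_n$ with $H$ in (4.3) and (4.4).

*The deterministic error.* We have
$$
g(x)=\int\big\{\zeta(x)h(x+t)+(1-\zeta(x))h(x-t)\big\}\pi(t)\,dt .
$$
Only values of $h$ on $[0,1]$ occur here, because $B\le1/3$. Since $\pi$ has mean at most $w$, Leibniz' rule gives
$$
\|g\|_{C^k}\le C,\qquad \|g-h\|_{C^{k-1}}\le Cw .
$$
If $k=2$, then $v=S_bg$. If $k\ge3$, Taylor's formula gives
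$$
B^{-3}\int Q(y/B)h(y)\,dy=h''(0)+O(B^{k-2}),
$$
and likewise at $1$. Hence $\bar\kappa_i=g(i)+b^2g''(i)+e_i$ for $i=0,1$, and by (4.2),
$$
v=g+b^2S_b(g'')+S_b(0;e_0,e_1),\qquad |e_i|\le Cb^2(w+B^{k-2}).\tag{A.3}
$$
Use Lemma 4.1(iii) when $k=2$, and apply Lemma 4.1(i) and (ii) to (A.3) when $k\ge3$. In both cases,
$$
\sup|v-h|\le Cw,\qquad \sup|v'-h'|\le C(w+bB^{k-2})\le Cd .\tag{A.4}
$$

*The random error.* Each of $\pi$ and $\nu$ is the sum of a function supported in $[0,w]$ with variation at most $2/w$ and a function supported in $[0,B]$ with variation at most $C/B$. By (A.1) and Lemma A.1,
$$
\|u_n(x)-g(x)\|_6+\|\kappa_i-\bar\kappa_i\|_6\le C(nw)^{-1/2}.\tag{A.5}
$$
Lemma 4.1(i), (A.2) and (A.4) now give $R_0(T_n)\le C\varepsilon$ and $R_1(T_n)\le Cd$.

*Monotonization.* Let $W=\sup_x|T_n'(x)-v'(x)|$. The function $\partial_xG(x,\cdot)$ is bounded by $Cb^{-2}$ and is monotone on each side of $x$. Extended by zero, it therefore has variation at most $Cb^{-2}$. A bound of this order survives multiplication by $\zeta$ or $1-\zeta$, and convolution with a probability density. So, by Fubini's theorem,
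$$
\int_0^1\partial_xG(x,y)\{u_n(y)-g(y)\}\,dy=\int\omega_x\,d\xi,
$$
where $\omega_x$ vanishes outside $[0,1]$ and $\mathrm{TV}(\omega_x)\le Cb^{-2}$. Hence
$$
W\le Cb^{-2}\xi^*([0,1])+Cb^{-1}\big(|\kappa_0-\bar\kappa_0|+|\kappa_1-\bar\kappa_1|\big).
$$
By Lemma A.1, (A.2) and (A.5),
$$
\|W\|_6\le C(n^{-1/2}b^{-2}+d)\le C\varepsilon^{1/2}.
$$

For large $n$, (A.4) gives $v'\ge1/(2L)$. So $T_n^*=T_n$ outside the event $\Omega=\{W\ge1/(2L)\}$. We always have $T_n'\ge-W$. The function $T_n^*$ is Lipschitz, and its derivative equals $T_n'$ or $0$ almost everywhere. Therefore
$$
0\le T_n^*-T_n\le W1_\Omega,\qquad |(T_n^*)'-h'|\le|T_n'-h'|+L1_\Omega\quad\text{a.e.}
$$
Both $W1_\Omega$ and $L1_\Omega$ are at most $CW^3$, and $\|W^3\|_2\le C\varepsilon^{3/2}$.

Finally, $\|\mathcal Ah-h\|_{C^{k-1}}\le C/n$. So by Minkowski's inequality, applying $\mathcal A$ adds at most $C/n$ to either error bound. ∎

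**Proof of Theorem 4.3.** Suppose that $n\varepsilon_n^3$ is bounded along a subsequence, and consider twice continuously differentiable order-preserving estimates with $R_0=O(\varepsilon_n)$. Along that subsequence, $R_0\le Kn^{-1/3}$ for some $K\ge1$, and Corollary 3.1 gives $R_1\ge c_Kn^{-1/6}$.

Taylor's formula with integral remainder and Minkowski's inequality give
$$
R_1\le2R_0/t+tR_2/2\qquad\text{for }0<t\le1/2 .
$$
Taking $t=4Kn^{-1/6}/c_K$, we get $R_2\ge c_K^2/(4K)$ for large $n$ in the subsequence. So $R_2$ does not tend to zero.

Conversely, suppose that $n\varepsilon_n^3\to\infty$. Take $T_n$ from (4.4) with $\varepsilon=\varepsilon_n\wedge n^{-p_k}$. Then $w$, $b$ and $B$ tend to zero, and $R_0(T_n)\le C\varepsilon$ by the preceding proof. The derivative $T_n'$ is absolutely continuous, and $T_n''=(T_n-u_n)/b^2$ almost everywhere. By (A.3) and Lemma 4.1,
$$
\sup\big|(v-g)/b^2-h''\big|\le C(b+w+B^{k-2}).
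$$
By (A.5), Lemma 4.1(i) and (A.2),
$$
b^{-2}\big\|(T_n-u_n)(x)-(v-g)(x)\big\|_2\le C(nw)^{-1/2}b^{-2}\le CB^{k-2}.
$$
Both bounds tend to zero, because $k\ge3$. The estimate $\mathcal AT_n$ is order preserving and twice continuously differentiable. By Minkowski's inequality, $R_0(\mathcal AT_n)=O(\varepsilon_n)$ and $R_2(\mathcal AT_n)\to0$. ∎

## References

[1] Anevski, D. and Merai, E. M. (2026). Order restricted estimation of the parameter functions in an additive hazard model. arXiv:2606.23882.

[2] Burkholder, D. L. (1973). Distribution function inequalities for martingales. *The Annals of Probability* **1** 19–42.

[3] Durot, C. (2007). On the $L_p$-error of monotonicity constrained estimators. *The Annals of Statistics* **35** 1080–1104.

[4] Durot, C. and Lopuhaä, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electronic Journal of Statistics* **8** 2479–2513.

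[5] Godunov, S. K. (1959). A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. *Matematicheskii Sbornik* **47** 271–306.

[6] Groeneboom, P. and Jongbloed, G. (2012). Isotonic $L_2$-projection test for local monotonicity of a hazard. *Journal of Statistical Planning and Inference* **142** 1644–1658.

[7] Groeneboom, P. and Jongbloed, G. (2013). Smooth and non-smooth estimates of a monotone hazard. *IMS Collections* **9** 174–196. arXiv:1102.3999.

[8] Harten, A., Hyman, J. M. and Lax, P. D. (1976). On finite-difference approximations and entropy conditions for shocks. *Communications on Pure and Applied Mathematics* **29** 297–322.

[9] Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*. Hindustan Publishing, Delhi.

[10] Kulikov, V. N. and Lopuhaä, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *The Annals of Statistics* **34** 742–768.

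[11] Lenglart, E., Lépingle, D. and Pratelli, M. (1980). Présentation unifiée de certaines inégalités de la théorie des martingales. *Séminaire de Probabilités XIV*, Lecture Notes in Mathematics **784** 26–48.

[12] Lopuhaä, H. P. and Musta, E. (2017). Smooth estimation of a monotone hazard and a monotone density under random censoring. *Statistica Neerlandica* **71** 58–82.

[13] Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley, Chichester.

[14] Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *The Annals of Mathematical Statistics* **27** 832–837.

[15] Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics* **8** 1348–1360.

[16] Sun, J. and Woodroofe, M. (1996). Adaptive smoothing for a penalized NPMLE of a non-increasing density. *Journal of Statistical Planning and Inference* **52** 143–159.

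[17] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[18] Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statistica Sinica* **3** 501–515.
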